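# Ordering Non-Gaussian SEMs with Flat Losses, and When Bottom-Up Recursion Wins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear structural equation model with i.i.d. noise can be ordered top-down, by repeatedly selecting the variable of smallest conditional risk, or bottom-up, by repeatedly removing the variable of largest conditional risk. With the negative log-likelihood as the loss, Shah, Birmpa and Morrison found top-down to be the stronger direction. We ask which direction is stronger when each may choose its own loss, and show that the ranking reverses. For smooth noise, the top-down method needs order $b^{-4}$ samples to orient an edge of weight $b$, whatever the loss. For every non-Gaussian noise of finite variance, one bounded loss lets the bottom-up method do so with order $b^{-2}$ samples, the minimax rate for smooth noise. For symmetric noise this extends to all graphs of any fixed size. We also obtain a bottom-up risk gap of order $b^{\nu/(\nu-1)}$, uniformly over all graphs, for every non-Gaussian noise with tails $O(x^{-\nu})$, $\nu>1$. Student-$t$ noise shows that this exponent cannot be improved.

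## 1 Introduction

A linear structural equation model (SEM) generates a random vector $X=(X_1,\dots,X_d)^\top$ along a directed acyclic graph (DAG):

$$X_i=\sum_{j\in \mathrm{PA}(i)}\Lambda_{ij}X_j+N_i,\qquad i=1,\dots,d. \tag{1}$$

Here $\mathrm{PA}(i)$ is the set of parents of $i$. We take the noise variables to be i.i.d. with a known density $f$. The central step in learning the graph is to find a topological ordering, since the parents can then be found by regression.

**Learning the ordering.** Two recursions build an ordering from residual variances. The top-down method selects sources (Chen et al., 2019), and the bottom-up method removes sinks (Ghoshal and Honorio, 2018). Shah et al. (2026) replace squared error in both by the *matched loss* $-\log f$. Their top-down method is correct for every density of finite entropy. Their bottom-up method can fail, and is less accurate in simulations even when it is correct.

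This comparison gives both directions the same loss, one designed for estimating regression coefficients. The recursions, however, select variables by the *value* of the minimized risk. Which direction is better when each uses the loss that suits it best?

**Our results.** Let $b$ be the smallest absolute edge weight.

1. The curvature of the expected loss multiplies the top-down risk gap and divides the bottom-up gap (Proposition 4). The matched loss is curved enough to favor top-down.
2. For smooth noise, no loss lets the top-down method use fewer than order $b^{-4}$ samples (Theorem 6).
3. Every non-Gaussian noise with a finite mean admits losses that are flat under shifts of the noise but respond to rescaling it. With tails $O(x^{-\nu})$, they give a bottom-up gap of order $b^{\nu/(\nu-1)}$ on all graphs (Theorem 8).
4. Under finite variance, a loss of slightly *negative* curvature gives a gap linear in $b$, provided the noise is symmetric or $d=2$ (Theorem 9). The sample size becomes $O(b^{-2})$ for fixed $d$ (Theorem 11).
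5. For Student-$t$ noise, a linear gap is possible only in bounded dimension, and only with a loss that is not minimized at the true location (Theorem 10).

**Paper organization.** Sections 2 and 3 cover earlier work and notation. Section 4 states the results, and Section 5 applies them to standard noise laws. Proofs are in the appendices.

## 2 Related Work

For Gaussian noise, equal variances identify the DAG (Peters and Bühlmann, 2014). Gao et al. (2022) determined the dependence of the sample complexity on $d$ and the maximum in-degree $q$. Daskalakis et al. (2025) showed that a top-down method finds an ordering from $O(b^{-4}q\log(d/q))$ samples with no bound on the condition number, also under sub-Gaussian noise. They proved that the factor $b^{-4}$ is necessary for Gaussian noise. Theorem 11(c) improves this factor for every known non-Gaussian noise law with more than two moments, again with no bound on the condition number.

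For non-Gaussian noise, the LiNGAM methods identify the graph from the dependence between residuals and regressors (Shimizu et al., 2006; Hyvärinen and Smith, 2013). Finite-sample guarantees are given by Wang and Drton (2020) and Oh et al. (2025), and Jin (2026) studies minimax rates for two variables. We do not claim as new that some procedure can orient an edge at the parametric rate $b^{-2}$. Our question is which of the two risk recursions can reach it.

The closest work is Shah et al. (2026). We use their conditional risk, their missing-parent argument, and their idea of perturbing a regression toward a child. They also derived the bottom-up expansion in Proposition 4, as a lower bound for the matched loss. Other top-down methods score variables by entropy, nonparametric residual variance or Bregman information (Xie et al., 2019; Gao et al., 2020; Rajendran et al., 2021). Theorem 6 covers any such method that selects its first variable by applying a common score to each data column.

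Several tools are classical. Dividing by the characteristic function is the deconvolution device of Stefanski and Carroll (1990). The failure of Stein's identity away from the Gaussian underlies contrast functions in independent component analysis (Hyvärinen and Oja, 1998). Our lower bound uses a correlation bound for product channels, as in Witsenhausen (1975).

## 3 Notation

We write $N,N'$ for independent draws from $f$. We assume $\mathbb EN=0$ when the mean exists, and write $\sigma^2$ for the variance and $I=\int (f')^2/f$ for the Fisher information. The density of $N+bN'$ is $f_b$. Total variation distance is $\mathrm{TV}$, and $H(f,g)=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance. For $n$-fold products, $\mathrm{TV}(f^{\otimes n},g^{\otimes n})\le\sqrt n\,H(f,g)$.

For $b\in(0,1]$ and $2\le d\le\infty$, let $\mathcal M_d(b)$ be the set of models (1) with at most $d$ vertices and all edge weights at least $b$ in absolute value. We assume neither faithfulness nor an upper bound on the weights. A vertex set is *ancestral* if it contains the parents of its members. The *two-node model* is

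$$X_1=N_1,\qquad X_2=bX_1+N_2 .$$

Positive constants $c,C$ may change from line to line. They may depend on $f$ and on fixed parameters such as $k$ and $\nu$, but not on $b$, $d$, $n$, $q$ or $\Lambda$.

## 4 Ordering-Based Learning with a Free Choice of Loss

### 4.1 Conditional Risks and Margins

**Definition 1 (Conditional risk and profile).** For a measurable loss $\rho:\mathbb R\to\mathbb R$, set

$$\mathcal R_\rho(X_i\mid X_S)=\inf_\beta\mathbb E\rho(X_i-\beta^\top X_S),\qquad g_\rho(z)=\mathbb E\rho(N+z)-\mathbb E\rho(N).$$

We call $g_\rho$ the *profile* of $\rho$. The loss is *proper* if $g_\rho(z)>0$ for all $z\ne0$.

The matched loss is proper, since its profile is a Kullback–Leibler divergence.

**Definition 2 (Margins).** The *top-down margin* $\gamma_d^{\rm TD}(\rho,b)$ is the infimum of

$$\mathcal R_\rho(X_j\mid X_S)-\mathcal R_\rho(X_i\mid X_S)$$

over models in $\mathcal M_d(b)$, ancestral sets $S$, and $i,j\notin S$ with $\mathrm{PA}(i)\subseteq S$ and $\mathrm{PA}(j)\not\subseteq S$. The *bottom-up margin* $\gamma_d^{\rm BU}(\rho,b)$ is the infimum of

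$$\mathcal R_\rho(X_i\mid X_{-i})-\mathcal R_\rho(X_j\mid X_{-j})$$

over models in $\mathcal M_d(b)$, sinks $i$ and non-sinks $j$. The *best margins* $\Gamma_d^{\rm TD}(b)$ and $\Gamma_d^{\rm BU}(b)$ are the suprema of these quantities over losses with values in $[0,1]$.

A positive margin makes the corresponding population recursion correct. For bottom-up, this uses the fact that deleting a sink leaves a model in $\mathcal M_d(b)$.

**Lemma 3 (Attainable residuals).** *The residuals $X_j-\beta^\top X_{-j}$ are exactly the variables*

$$\Big(1+\sum_{l\ne j}\Lambda_{lj}a_l\Big)N_j+\sum_{l\ne j}a_lN_l,\qquad a_l\in\mathbb R. \tag{2}$$

*In particular, all sinks have the same full-conditional risk, for every loss.*

Regression can therefore only add independent noise to a sink's own noise. At a non-sink it can also rescale that noise. A good bottom-up loss should charge little for the first operation and respond strongly to the second.

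### 4.2 Curvature and Flat Losses

The two responses are measured by

$$A(\rho)=\mathbb E\rho''(N)=g_\rho''(0),\qquad B(\rho)=\mathbb E[N\rho'(N)].$$

**Proposition 4 (Curvature trade-off).** *Let $\sigma^2<\infty$. Let $\rho\in C^2$ be proper, with $\rho''$ bounded, $A>0$ and $\liminf_{|x|\to\infty}\rho(x)>\mathbb E\rho(N)$. In the two-node model, as $b\to0$,*

$$\mathbb E\rho(X_2)-\mathbb E\rho(X_1)=\frac{\sigma^2A}{2}\,b^2+o(b^2),$$

$$\mathcal R_\rho(X_2\mid X_1)-\mathcal R_\rho(X_1\mid X_2)=\frac{B^2}{2\sigma^2A}\,b^2+o(b^2).$$

For a matched loss satisfying these conditions, $A=I$ and $B=1$. The top-down gap is then asymptotically $(\sigma^2I)^2$ times the bottom-up gap. By the Cramér–Rao inequality this factor is at least one, and for Student-$t_3$ noise it is four. Thus the matched loss favors top-down already at the population level.

The proposition also suggests making $A$ vanish while keeping $B\ne0$. For Gaussian noise, Stein's identity $B=\sigma^2A$ forbids this. For symmetric noise with unit variance and finite excess kurtosis $\kappa_4\neq0$, the loss $\rho(x)=x^4-6x^2$ achieves it: $g_\rho(z)=z^4$ and $B=4\kappa_4$. The residual $(1+bt)N_1+tN_2$ then changes the risk by

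$$4\kappa_4bt+t^4\,\mathbb EN^4+O(b^2t^2+b|t|^3).$$

Taking $|t|$ of order $b^{1/3}$ gives a gap of order $b^{4/3}$. The next lemma provides bounded losses that are flat to any order.

**Lemma 5 (Flat losses).** *For every $f$ and every integer $k\ge1$ there is a smooth loss $\rho_k$, bounded together with its derivatives, whose profile $g_k$ is even and satisfies*

$$c\min(1,z^{2k})\le g_k(z)\le C\min(1,z^{2k}).$$

*If $\mathbb E|N|<\infty$, then $\rho_k'\in L^1$. If moreover $N$ is not Gaussian, then $\rho_k$ can be chosen with $B(\rho_k)\ne0$.*

We always make this last choice when it is available.

### 4.3 The Top-Down Direction: No Loss Helps

Our lower bound uses the following smoothness condition.

**(S)** Either $f$ is Student-$t_\nu$ with $\nu>2$, or $\mathbb EN^4<\infty$, $(f^{1/2})''\in L^2$ and $(f^{1/4})'\in L^4$, with weak derivatives.

The second alternative includes the Gaussian and logistic densities.

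**Theorem 6 (Top-down barrier).**

*(a) For every $f$, $\gamma_\infty^{\rm TD}(\rho_1,b)\ge c\,\mathbb E\min\{1,b^2(N-N')^2\}\ge cb^2$.*

*(b) Assume (S). Let $x_1,x_2\in\mathbb R^n$ be the data columns of $n$ samples from the two-node model. If $n\le cb^{-4}$, then every measurable score $T:\mathbb R^n\to[-\infty,\infty]$ satisfies*

$$\mathbb P\{T(x_2)\le T(x_1)\}\ge 1/5 .$$

*For Laplace noise the same holds when $n\le cb^{-3}$.*

The first top-down step compares the average loss of the two columns. With ties broken at random, it therefore errs with probability at least $1/10$. This holds even for an unbounded loss tuned to $f$, $b$ and $n$.

Closeness of the two marginal laws does not suffice to prove (b), because dependence between the columns could cancel the fluctuations of their scores. The proof rules this out.

### 4.4 The Bottom-Up Direction: Non-Gaussianity Enters

**Lemma 7 (Gain from rescaling).** *Let $\mathbb E|N|<\infty$, $|\rho'|,|\rho''|\le L$ and $|B(\rho)|\ge\kappa>0$. There is $\delta_0\in(0,1]$, depending only on $f,L,\kappa$, with the following property. If $Z$ is independent of $N$, $\mathbb E\min(1,|Z|)\le\delta_0$, $|\delta|\le\delta_0$ and $\delta B(\rho)\le0$, then*

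$$\mathbb E\rho\big((1+\delta)N+Z\big)-\mathbb E\rho(N)\le\mathbb Eg_\rho(Z)-\kappa|\delta|/2 .$$

By (2), a non-sink can rescale its noise by $bt$ while adding at most $t$ times an independent copy. A flat loss makes the addition cheap.

**Theorem 8 (Dimension-free margin).** *Let $N$ be non-Gaussian with a finite mean. There is $t_0>0$ such that, for all $b\in(0,1]$,*

$$\gamma_\infty^{\rm BU}(\rho_k,b)\ge\sup_{0<t\le t_0}\Big\{cbt-C\,\mathbb E\min\big(1,(tN)^{2k}\big)\Big\}. \tag{3}$$

*Consequently:*

*(a) The margin is positive for every $b$. At each step, the unique minimizing coefficients of the selected variable are its true edge weights.*

*(b) If $\sigma^2<\infty$ and $k\ge2$, then $\gamma_\infty^{\rm BU}(\rho_k,b)/b^2\to\infty$ as $b\to0$.*

*(c) If $\mathbb P(|N|>x)=O(x^{-\nu})$ with $1<\nu<2k$, then $\gamma_\infty^{\rm BU}(\rho_k,b)\ge cb^{\nu/(\nu-1)}$.*

*On graphs of in-degree at most $q$, these bounds remain valid when each regression is restricted to $2q$ nonzero coefficients.*

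To reach a linear margin we give up properness. Ordering requires sinks to tie, and Lemma 3 guarantees this for every loss. If the curvature is slightly negative, the optimal residual of a sink already contains some added noise. A non-sink can take that noise from a child, and so obtains the rescaling at no extra cost.

**Theorem 9 (Linear margin).** *Let $N$ be non-Gaussian with finite variance. There is $\lambda>0$, depending only on $f$, such that $\rho_*=\rho_2-\lambda\rho_1$ satisfies $\gamma_2^{\rm BU}(\rho_*,b)\ge cb$. If $f$ is symmetric, the same loss satisfies*

$$\gamma_d^{\rm BU}(\rho_*,b)\ge\frac{cb}{\sqrt d}\qquad\text{for all finite } d\ge2 \text{ and } b\in(0,1].$$

In general, a linear margin requires both an improper loss and a bound on $d$.

**Theorem 10 (Sharpness).** *Let $f$ be Student-$t_\nu$ with $\nu>2$.*

*(a) Every proper loss with values in $[0,1]$ has $\gamma_2^{\rm BU}(\rho,b)\le Cb^{\nu/(\nu-1)}$.*

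*(b) There is a sequence $\varepsilon_d\to0$ such that $\Gamma_d^{\rm BU}(b)\le Cb^{\nu/(\nu-1)}+\varepsilon_d$. Hence $\Gamma_\infty^{\rm BU}(b)\asymp b^{\nu/(\nu-1)}$.*

### 4.5 Algorithms and the Reversed Separation

We run the ordering steps of Shah et al. (2026) with the new losses. For samples $x^{(1)},\dots,x^{(n)}$, let

$$\widehat{\mathcal R}_\rho(i\mid S)=\inf_\beta\frac1n\sum_{r=1}^n\rho\big(x_i^{(r)}-\beta^\top x_S^{(r)}\big).$$

- **Top-down.** Start from $S=\emptyset$. Repeatedly append to $S$ a minimizer of $\widehat{\mathcal R}_\rho(i\mid S)$ over $i\notin S$.
- **Bottom-up.** Start from the full vertex set $V$. Repeatedly delete a maximizer of $\widehat{\mathcal R}_\rho(i\mid V\setminus\{i\})$, and return the deleted vertices in reverse order. The *sparse* version allows only $2q$ nonzero entries in $\beta$.

**Theorem 11 (Sample sizes).** *For every model in $\mathcal M_d(b)$, the output is a topological ordering with probability at least $1-\eta$ in each of the following cases.*

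*(a) Top-down with $\rho_1$, if $\mathbb E|N|<\infty$ and $n\ge Cb^{-4}\big(d+\log(1/\eta)\big)$.*

*(b) Bottom-up with $\rho_*$, if $N$ is non-Gaussian with finite variance, $f$ is symmetric or $d=2$, and*

$$n\ge Cb^{-2}\,d\,\big(d+\log(1/\eta)\big).$$

*(c) Sparse bottom-up with $\rho_k$, under the assumptions of Theorem 8(c), if the in-degree is at most $q\in[1,d]$ and*

$$n\ge Cb^{-2\nu/(\nu-1)}\big(q\log(ed/q)+\log(1/\eta)\big).$$

*Conversely, if $\sigma^2$ and $I$ are finite and $n\le cb^{-2}$, no procedure orients both labelings of the two-node model correctly with probability $2/3$.*

Consider any symmetric non-Gaussian noise satisfying (S), and fix $d$. With the best loss in each direction, the sample complexity is of order exactly $b^{-4}$ for top-down and exactly $b^{-2}$ for bottom-up. The latter is optimal among all procedures.

## 5 Examples

Table 1 gives the best margins for standard noise laws. Its entries are verified in Appendix B.

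| Noise | $\Gamma_d^{\rm TD}(b)$, any $d$ | $\Gamma_d^{\rm BU}(b)$, fixed $d$ | $\Gamma_\infty^{\rm BU}(b)$ |
|---|---|---|---|
| Symmetric $\alpha$-stable, $\alpha\le1$ | $b^\alpha$ | $0$ | $0$ |
| Symmetric $\alpha$-stable, $1<\alpha<2$ | $b^\alpha$ | $b^{\alpha/(\alpha-1)}$ | $b^{\alpha/(\alpha-1)}$ |
| Gaussian | $b^2$ | $b^2$ | $b^2$ |
| Student-$t_\nu$, $\nu>2$ | $b^2$ | $b$ | $b^{\nu/(\nu-1)}$ |
| Laplace, logistic | $b^2$ | $b$ | $b^{1+o(1)}$ |

*Table 1: Order of the best margin as $b\to0$. Larger is better.*

For Student-$t_3$ noise, top-down needs order $b^{-4}$ samples. Bottom-up needs $O(b^{-2})$ samples in fixed dimension and $O(b^{-3}q\log(ed/q))$ on sparse graphs of any size.

The two bottom-up failures found by Shah et al. (2026) have different causes. The exponential failure is due to the matched loss: flat losses give margins at least $c_\varepsilon b^{1+\varepsilon}$ for every $\varepsilon>0$. The Cauchy failure persists under every loss.

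## 6 Conclusion

Which recursion is better depends on the loss. When the loss is free, top-down keeps its advantage for stable noise of infinite variance, and the two directions tie for Gaussian noise. For smooth symmetric non-Gaussian noise, bottom-up needs only the square root of the top-down sample size as edges become weak in a fixed dimension.

Two questions remain open. For asymmetric noise with $d>2$, we have proved the margins of Theorem 8 but not a linear margin. We also do not know the best dependence on $d$ in Theorem 9. Finally, the results concern rates for known $f$. The losses are nonconvex, their constants are not optimized, and we make no claim about performance at moderate edge weights.

## A Proofs

### A.1 Proof of Lemma 3

By (1), $\sum_lv_lN_l=\sum_j\big(v_j-\sum_l\Lambda_{lj}v_l\big)X_j$. This correspondence between coefficient vectors is a bijection, by acyclicity. Residuals of $X_j$ are the combinations in which $X_j$ has coefficient one, which gives (2). For a sink the first coefficient in (2) is one, so the set of residual laws is the same for all sinks. ∎

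### A.2 Proof of Proposition 4

Let $F(\delta,t)=\mathbb E\rho((1+\delta)N+tN')-\mathbb E\rho(N)$. By dominated convergence $F$ is $C^2$, and near the origin

$$F(\delta,t)=B\delta+\tfrac12\sigma^2At^2+O(\delta^2+|\delta t|)+o(t^2).$$

The top-down gap is $F(0,b)$, which gives the first claim. By properness and Lemma 3, the bottom-up gap is $-\inf_tF(bt,t)$. As $(b,t)\to0$,

$$F(bt,t)=Bbt+\big(\tfrac12\sigma^2A+o(1)\big)t^2.$$

Minimizing this expression gives the second claim, provided that, for each $\tau>0$, we have $F(bt,t)>0$ on $|t|\ge\tau$ for all small $b$.

Since $N'$ has a density, the probability that $(1+bt)N+tN'$ lies in a given bounded interval tends to zero as $|t|\to\infty$, uniformly in $b$. The loss is bounded below, so its behavior at infinity gives $F(bt,t)>0$ for $|t|\ge M$, with $M$ independent of $b$. On $\tau\le|t|\le M$, $F(bt,t)$ converges uniformly to the positive continuous function $\mathbb Eg_\rho(tN')$. ∎

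### A.3 Proof of Lemma 5

We use three classical facts, all found in Lukacs (1970).

- A characteristic function that is analytic near zero is analytic on the real line.
- If $e^{P}$ is a characteristic function and $P$ is a polynomial, then $\deg P\le2$ (Marcinkiewicz).
- Independent summands of a Gaussian variable are Gaussian, possibly degenerate (Cramér).

Let $\varphi$ be the characteristic function of $N$, and choose $\xi_0>0$ with $\varphi\ne0$ on $[-\xi_0,\xi_0]$. Let $\mathcal W$ be the space of real, even, smooth functions compactly supported in $(-\xi_0,\xi_0)$. For $w\in\mathcal W$, define

$$\rho_w(x)=-\int e^{i\xi x}\,\frac{w(\xi)}{\varphi(\xi)}\,d\xi .$$

This function is real, and it is bounded together with each derivative. By Fubini's theorem its profile is the even function

$$g_w(z)=\int(1-\cos\xi z)\,w(\xi)\,d\xi.$$

If $\mathbb E|N|<\infty$, then $\xi w/\varphi$ is $C^1$ with compact support. Plancherel's theorem gives $(1+|x|)\rho_w'\in L^2$, so $\rho_w'\in L^1$. Using $\varphi'(\xi)=i\,\mathbb E[Ne^{i\xi N}]$ and taking real parts,

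$$B(\rho_w)=-\int\xi\,(\log|\varphi|)'(\xi)\,w(\xi)\,d\xi. \tag{4}$$

Take an even smooth probability density $p$ compactly supported in $(-\xi_0/k,\xi_0/k)$. Its characteristic function satisfies $1-\hat p(z)\asymp\min(1,z^2)$. With $p^{*l}$ the $l$-fold convolution, set

$$w_0=\sum_{l=1}^k(-1)^{l+1}\binom kl p^{*l}\in\mathcal W.$$

Then $g_{w_0}=(1-\hat p)^k\asymp\min(1,z^{2k})$. This proves everything except the claim about $B$.

Suppose that $N$ is non-Gaussian with a finite mean and $B(\rho_{w_0})=0$. We claim that some $w_1\in\mathcal W$ satisfies

$$\int\xi^{2l}w_1(\xi)\,d\xi=0\quad(1\le l<k),\qquad B(\rho_{w_1})\ne0.$$

Otherwise, the functional (4) is a linear combination of these moment functionals. The even continuous function $\xi(\log|\varphi|)'$ is then a polynomial without constant term on $(-\xi_0,\xi_0)$. Hence $|\varphi|^2=e^P$ there, for a polynomial $P$. Since $|\varphi|^2$ is the characteristic function of $N-N'$, the three facts imply that $N$ is Gaussian, a contradiction.

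By Taylor's theorem, $|g_{w_1}(z)|\le C\min(1,z^{2k})$. So $w_0+\varepsilon w_1$ gives the required loss for small $\varepsilon>0$. ∎

### A.4 Proof of Theorem 6

**Part (a).** Every residual of a vertex $j\notin S$ on an ancestral set $S$ has the form $N_j+Z$, where $Z$ is a combination of the other noises. Its risk is $\mathbb E\rho_1(N)+\mathbb Eg_1(Z)$. If $\mathrm{PA}(j)\subseteq S$, then $Z=0$ is attainable.

Otherwise, let $p$ be the last vertex of $\mathrm{PA}(j)\setminus S$ in a topological order. No vertex of $S$ and no other parent of $j$ descends from $p$. So $N_p$ has coefficient $\Lambda_{jp}$ in $Z$. Conditioning on the other noises gives

$$\mathbb Eg_1(Z)\ge c\inf_z\mathbb E\min\{1,(\Lambda_{jp}N+z)^2\}\ge\frac c4\,\mathbb E\min\{1,b^2(N-N')^2\}.$$

The last step uses $\min\{1,(x-y)^2\}\le2\min(1,x^2)+2\min(1,y^2)$. Finally, $\min(1,b^2u^2)\ge b^2\min(1,u^2)$.

**Part (b).** Put $a=4$ under (S) and $a=3$ for Laplace noise. By decreasing $c$, we may assume that $b$ is small.

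*Step 1: $H^2(f,f_b)\le Cb^a$.* Let $Z,Z'$ be independent copies of $bN'$.

Under the second alternative in (S), put $s=f^{1/2}$, $r=f^{1/4}$ and $m(y)=\mathbb Es(y-Z)$. Since $|\mathbb Ee^{i\xi Z}-1|\le\sigma^2b^2\xi^2/2$, Plancherel's theorem gives

$$\|m-s\|_2\le\sigma^2b^2\|s''\|_2/2.$$

Let $D(y)=\mathbb E\{r(y-Z)-r(y-Z')\}^4$. Factoring a difference of squares and applying Cauchy–Schwarz,

$$0\le f_b(y)-m(y)^2=\tfrac12\mathbb E\{r(y-Z)^2-r(y-Z')^2\}^2\le2\sqrt{D(y)f_b(y)}.$$

Hence $0\le\sqrt{f_b}-m\le2\sqrt D$. Also $\int D\le\|r'\|_4^4\,\mathbb E(Z-Z')^4\le Cb^4$. The triangle inequality gives the claim.

For Student-$t_\nu$, we have $f(y)\asymp(1+|y|)^{-\nu-1}$ and $|f''|\le Cf$. Split $f_b(y)-f(y)=\mathbb E[f(y-Z)-f(y)]$ at $|Z|=R:=(1+|y|)/2$. By symmetry and Taylor's theorem, the part with $|Z|\le R$ is at most $Cb^2f(y)$ in absolute value. The other part is at most

$$\sup_{|z|>R}b^{-1}f(z/b)+f(y)\,\mathbb P(|Z|>1/2)\le Cb^2f(y).$$

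Thus $H^2(f,f_b)\le\int(f_b-f)^2/f\le Cb^4$.

For Laplace noise, partial fractions of the characteristic function give

$$f_b(y)-f(y)=\frac{b^2}{1-b^2}\big\{f(y)-b^{-1}f(y/b)\big\}. \tag{5}$$

Since $\int b^{-2}f(y/b)^2/f(y)\,dy=1/(b(2-b))$, we obtain $H^2(f,f_b)\le Cb^3$.

*Step 2: a set on which $X_2$ says little about $X_1$.* Fix $\theta$ with $\theta^3=0.99$ and $K$ with $\mathbb P(|N|\le K)\ge\theta$. Let $Q$ be the law of $N$ given $|N|\le K$. Define

$$\mathcal D=\{y:f(y-z)<\theta f(y)\text{ for some }|z|\le Kb\},\qquad\mathcal Y=\{f\ge\theta f_b\}\setminus\mathcal D.$$

For Student-$t$ and Laplace noise, $\log f$ is Lipschitz, so $\mathcal D$ is empty for small $b$. In the remaining case, each $y\in\mathcal D$ satisfies

$$(1-\theta^{1/4})\,r(y)\le\int_{-Kb}^{Kb}|r'(y-z)|\,dz,$$

and Young's inequality gives $\int_{\mathcal D}f\le Cb^4$. In all cases,

$$\mathbb P(X_2\notin\mathcal Y)\le(1-\sqrt\theta)^{-2}H^2(f,f_b)+\theta^{-1}\int_{\mathcal D}f\le Cb^a.$$

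For $y\in\mathcal Y$, the conditional density of $X_1$ given $X_2=y$ satisfies

$$\frac{f(x)f(y-bx)}{f_b(y)}\ge\theta^2f(x)\mathbf 1\{|x|\le K\}.$$

So this conditional law dominates $0.99\,Q$.

*Step 3: decoupling the columns.* In each row with $X_2\notin\mathcal Y$, replace $X_1$ by an independent draw from $Q$. The new column $\tilde x_1$ equals $x_1$ except with probability $Cnb^a$. Given $x_2$, its entries are independent, and each has a law dominating $0.99\,Q$. We can therefore generate $\tilde x_1$ from a copy $U$ of $x_2$ in which each entry is independently erased with probability $0.99$. An erased entry produces a draw from $Q$, and any other entry produces a draw from the remaining part of the conditional law.

For a bounded function $h(x_2)$, let $h=\sum_{J\subseteq\{1,\dots,n\}}h_J$ be its orthogonal Hoeffding decomposition. Conditioning on $U$ keeps exactly the terms with no erased coordinate. Hence

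$$\operatorname{Var}\mathbb E[h\mid U]=\sum_{J\ne\emptyset}(0.01)^{|J|}\,\mathbb Eh_J^2\le0.01\operatorname{Var}h.$$

By Cauchy–Schwarz, the indicators of an event determined by $\tilde x_1$ and an event determined by $x_2$ have covariance at most $1/40$ in absolute value.

Let $\mu$ be a median of $T(x_1)$. Then $\mathbb P\{T(\tilde x_1)\ge\mu\}\ge\frac12-Cnb^a$. By Step 1, $\mathbb P\{T(x_2)\le\mu\}\ge\frac12-\sqrt{Cnb^a}$. When $nb^a$ is small, it follows that

$$\mathbb P\{T(x_2)\le\mu\le T(x_1)\}\ge\big(\tfrac12-Cnb^a\big)\big(\tfrac12-\sqrt{Cnb^a}\big)-\tfrac1{40}-Cnb^a\ge\tfrac15 .\qquad∎$$

### A.5 Proof of Lemma 7

The left side equals

$$\mathbb Eg_\rho(Z)+\delta\int_0^1\mathbb E[N\rho'(N+s\delta N+Z)]\,ds.$$

The integrand differs from $B(\rho)$ by at most

$$2L\,\mathbb E\big[|N|\min(1,\delta_0|N|)\big]+2L\delta_0\,\mathbb E|N|.$$

By dominated convergence, this is at most $\kappa/2$ for small $\delta_0$. ∎

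### A.6 Proof of Theorem 8

Since $g_k$ is positive away from zero, Lemma 3 shows that every sink has risk $\mathbb E\rho_k(N)$. This value is attained only by the pure-noise residual.

Apply Lemma 7 with $\kappa=|B(\rho_k)|$, and put $t_0=\delta_0/(1+\mathbb E|N|)$. Let $j$ have a child $l$. For $0<t\le t_0$, set

$$\delta=-bt\operatorname{sign}B(\rho_k),\qquad a_l=\delta/\Lambda_{lj},$$

so that $|a_l|\le t$. By Lemma 3, $(1+\delta)N_j+a_lN_l$ is a residual of $X_j$. Lemmas 5 and 7 bound its risk by

$$\mathbb E\rho_k(N)+C\,\mathbb E\min\big(1,(tN)^{2k}\big)-\kappa bt/2,$$

which proves (3). This residual uses only the covariates in $\big(\{l\}\cup\mathrm{PA}(j)\cup\mathrm{PA}(l)\big)\setminus\{j\}$, of which there are at most $2q$. A sink's optimal residual uses at most $q$. This proves the sparse version.

Write $M(t)=\mathbb E\min(1,(tN)^{2k})$.

(a) We have $\min(1,x^{2k})\le|x|$, so dominated convergence gives $M(t)=o(t)$. The right side of (3) is therefore positive.

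(b) In the same way, $M(t)=o(t^2)$. Take $t=Lb$ in (3), let $b\to0$, and then let $L\to\infty$.

(c) Here $M(t)=\int_0^12ku^{2k-1}\,\mathbb P(|N|>u/t)\,du\le Ct^\nu$. Take $t=\varepsilon b^{1/(\nu-1)}$ with a small fixed $\varepsilon>0$. ∎

### A.7 Proof of Theorem 9

Add constants so that $\mathbb E\rho_1(N)=\mathbb E\rho_2(N)=0$. The profile of $\rho_*$ is the even function $g=g_2-\lambda g_1$. For all small $\lambda$, Lemma 7 applies to $\rho_*$ with $\kappa=|B(\rho_2)|/2$ and with $\delta_0$ independent of $\lambda$.

*The sinks.* Consider a model with $m$ vertices, $2\le m\le d$. For $a\in\mathbb R^{m-1}$, put $Z_a=\sum_la_lN_l$. By Lemma 3, every sink has risk

$$r_m=\inf_a\mathbb Eg(Z_a).$$

As $t\to0$, $\mathbb Eg_2(tN)=o(t^2)$ while $\mathbb Eg_1(tN)\ge ct^2$. Hence $r_m\le r_2<0$.

Let $0<\varepsilon\le|r_2|/2$, and choose $a$ with $\mathbb Eg(Z_a)\le r_m+\varepsilon$. This value is negative, so $\mathbb Eg_2(Z_a)\le\lambda\sup g_1$. By Lemma 5 there is a constant $C_1$, independent of $\lambda$, $m$ and $\varepsilon$, such that

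$$r_m\ge-C_1\lambda,\qquad\mathbb E\min(1,Z_a^4)\le C_1\lambda,\qquad\mathbb Eg(sZ_a)\le C_1\lambda\quad(0\le s\le1). \tag{6}$$

Now fix $\lambda$ so small that $(C_1\lambda)^{1/4}\le\delta_0$ and $2C_1\lambda\le\kappa\delta_0/4$. By Jensen's inequality, $\mathbb E\min(1,|sZ_a|)\le\delta_0$ for $0\le s\le1$. Moreover,

$$r_2/2\ge\mathbb Eg(Z_a)\ge-C\lambda\sigma^2\|a\|_2^2 .$$

Thus $\|a\|_2\ge c_1$ for a constant $c_1>0$ that depends only on $f$.

*The non-sinks.* Let $j$ be a non-sink. Assign the coordinates of $a$ to the vertices other than $j$, placing one of largest absolute value on a child of $j$. Change their signs so that $\Lambda_{lj}a_lB(\rho_*)\le0$ for every $l$. These operations preserve the law of $|Z_a|$ if $f$ is symmetric or $m=2$. Since $g$ is even, they preserve $\mathbb Eg(Z_a)$ and (6).

Put $\delta=\sum_l\Lambda_{lj}a_l$. Then $\delta B(\rho_*)<0$ and $|\delta|\ge c_1b/\sqrt m$. By Lemma 3, $(1+s\delta)N_j+sZ_a$ is a residual of $X_j$ for every $s$.

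If $|\delta|\le\delta_0$, take $s=1$. Lemma 7 gives

$$\mathcal R_{\rho_*}(X_j\mid X_{-j})\le r_m+\varepsilon-\frac{\kappa c_1b}{2\sqrt m}.$$

If $|\delta|>\delta_0$, take $s=\delta_0/|\delta|$. Lemma 7 and (6) give

$$\mathcal R_{\rho_*}(X_j\mid X_{-j})\le C_1\lambda-\kappa\delta_0/2\le r_m-\kappa\delta_0/4 .$$

In both cases the risk is at most $r_m+\varepsilon-cb/\sqrt d$. Let $\varepsilon\to0$. ∎

### A.8 Proof of Theorem 10

Write $\nu'=\nu/(\nu-1)$. A *Gaussian scale mixture* is a variable $\sqrt V\zeta$, where $\zeta$ is standard normal and $V\ge0$ is independent of $\zeta$.

**Claim.** *For every $t\in\mathbb R$ there is a Gaussian scale mixture $Y_t$, independent of $N$, such that*

$$\mathrm{TV}\big((1-bt)N-tN',\;N+Y_t\big)\le Cb^{\nu'}.$$

We may assume $b\le1/2$. After rescaling, $N=\sqrt W\zeta$, where $1/(4W)$ is gamma distributed with shape $h=\nu/2$ and unit scale. In terms of Bessel functions,

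$$\mathbb Ee^{-xW}=2^{1-h}x^{h/2}K_h(\sqrt x)/\Gamma(h).$$

The identity of Grosswald (1976) and Ismail (1977) states that, for $x>0$,

$$\frac{K_{h-1}(\sqrt x)}{2\sqrt x\,K_h(\sqrt x)}=\int_0^\infty\frac{u(s)\,ds}{x+s},\qquad u(s)=\frac1{\pi^2s\,\{J_h^2(\sqrt s)+Y_h^2(\sqrt s)\}},$$

where $J_h,Y_h$ are the Bessel functions of the first and second kind. The left side is the derivative of $-\log\mathbb Ee^{-xW}$. Integrating gives

$$-\log\mathbb Ee^{-xW}=\int_0^\infty(1-e^{-xy})\,\ell(y)\,\frac{dy}y,\qquad\ell(y)=\int_0^\infty e^{-sy}u(s)\,ds .$$

The function $\ell$ is positive, decreasing and convex. Standard Bessel asymptotics give $u(s)\asymp\min(s^{h-1},s^{-1/2})$, and hence

$$\ell(y)\asymp\min(y^{-1/2},y^{-\nu/2}). \tag{7}$$

Put $v=1-bt$, with the convention $\ell(y/0)=0$. Suppose that

$$\ell(y/v^2)+\ell(y/t^2)-\ell(y)\ge0\qquad\text{for all }y>0. \tag{8}$$

The left side of (8), divided by $y$, is then the Lévy density of a variable $V\ge0$. Comparing Laplace transforms shows that $v^2W+t^2W'$ has the law of $W+V$, with independent summands on each side. So $vN-tN'$ has exactly the law of $N+\sqrt V\zeta'$, and the claim holds.

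Since $\ell$ is decreasing, (8) holds for $t\le0$ and for $t\ge1$. Let $0<t<1$. Then $0\le v^{-2}-1\le6bt$. Convexity and (7) give $y|\ell'(y)|\le2\ell(y/2)\le C\ell(y)$. Using convexity and (7) once more,

$$\ell(y/v^2)\ge(1-Cbt)\,\ell(y),\qquad\ell(y/t^2)\ge ct^\nu\ell(y).$$

Thus (8) holds unless $0<t\le Cb^{1/(\nu-1)}$.

In that range take $Y_t=-tN'$. For any symmetric unimodal density and $0<v\le1$, we have $f(x)\ge f(x/v)$, and therefore

$$\mathrm{TV}(vN,N)\le1-v. \tag{9}$$

The distance in the claim is then at most $bt\le Cb^{\nu'}$. This proves the claim.

**Part (a).** In the two-node model, the sink has risk $\mathbb E\rho(N)$ by properness. By the claim, every residual of the source has risk at least

$$\mathbb E\rho(N+Y_t)-Cb^{\nu'}\ge\mathbb E\rho(N)-Cb^{\nu'}.$$

**Part (b).** Add $d-2$ isolated vertices to the two-node model. Let $\rho$ be any loss with values in $[0,1]$, and put $r=\inf_{s\ge0}\mathbb E\rho(N+s\zeta)$, with $\zeta$ now independent of $N$. Sums of independent Gaussian scale mixtures are Gaussian scale mixtures. So Lemma 3 and the claim give

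$$\mathcal R_\rho(X_1\mid X_{-1})\ge r-Cb^{\nu'}.$$

A sink can attain the residual $N+sS_{d-1}$ for every $s$, where $S_{d-1}$ is the standardized sum of the other noises. Its risk is therefore at most $r+\varepsilon_d$, where $\varepsilon_d=\mathrm{TV}(S_{d-1},\zeta)$. Standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation (Prokhorov, 1952), so $\varepsilon_d\to0$.

The matching lower bound on $\Gamma_\infty^{\rm BU}$ is Theorem 8(c), after an affine rescaling of $\rho_k$ into $[0,1]$. ∎

### A.9 Proof of Theorem 11

Half-spaces in $\mathbb R^s$ have VC dimension $s+1$. With probability at least $1-\eta$, their empirical probabilities are therefore uniformly accurate to within $C\sqrt{(s+\log(1/\eta))/n}$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality.

Each of our losses can be written as

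$$\rho(x)=\rho(-\infty)+\int\mathbf 1\{x>y\}\,\rho'(y)\,dy,\qquad\rho'\in L^1.$$

A union bound over supports gives, with probability at least $1-\eta$,

$$\sup_{\|u\|_0\le s}\Big|\frac1n\sum_{r=1}^n\rho(u^\top x^{(r)})-\mathbb E\rho(u^\top X)\Big|\le C\|\rho'\|_1\sqrt{\frac{s\log(ed/s)+\log(1/\eta)}n}.$$

Take $s=d$ in (a) and (b), and $s=\min(2q+1,d)$ in (c). This one event controls every regression the algorithm may perform. At the stated sample sizes, the right side is at most a quarter of the margin given by Theorem 6(a), 9 or 8(c), respectively. By induction, every selection is correct.

For the converse, compare either labeling of the two-node model with the product density $f\otimes f$. The squared Hellinger distance is

$$\mathbb E\big\|\sqrt f(\cdot-bN)-\sqrt f\big\|_2^2\le\sigma^2b^2I/4. \tag{10}$$

The two labelings thus give $n$-sample laws within total variation $\sigma b\sqrt{nI}$ of each other. This is below $1/3$ when $n\le cb^{-2}$. ∎

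## B Best Margins for the Examples

### B.1 Stable Noise

Let $N$ be symmetric $\alpha$-stable with $0<\alpha\le2$. Its density is unimodal, and $\sum_lv_lN_l$ has the law of $\|v\|_\alpha N$. The following extends the Cauchy calculation of Shah et al. (2026) to all indices and losses.

*Top-down.* In the two-node model, $X_2$ has scale $(1+b^\alpha)^{1/\alpha}$, so (9) gives $\Gamma_d^{\rm TD}(b)\le b^\alpha/\alpha$. Theorem 6(a) gives the matching lower bound, using $\mathbb P(|N-N'|>1/b)\ge cb^\alpha$ when $\alpha<2$.

*Bottom-up.* In the two-node model, the residual scales of the sink fill $[1,\infty)$. Those of the source are $\|(1+bt,t)\|_\alpha$ for $t\in\mathbb R$.

If $\alpha\le1$, these are at least $|1+bt|+|t|\ge1$, and they also fill $[1,\infty)$. The two vertices tie under every loss.

If $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$. By Hölder's inequality and its equality case, the smallest scale is

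$$(1+b^{\alpha'})^{-1/\alpha'}\ge1-b^{\alpha'}.$$

By (9), $\Gamma_d^{\rm BU}(b)\le b^{\alpha'}$. Conversely, in any model in $\mathcal M_\infty(b)$, a non-sink attains a scale at most $(1+b^{\alpha'})^{-1/\alpha'}$ by using one child, while a sink's smallest scale is one. The loss $\mathbf 1\{|x|>1\}$ therefore has margin at least $cb^{\alpha'}$.

### B.2 Student-$t$, Laplace and Logistic Noise

*Top-down.* The two-node model gives $\Gamma_d^{\rm TD}(b)\le\mathrm{TV}(f,f_b)$. This is $O(b^2)$ by Step 1 of Appendix A.4, or by (5) for Laplace noise. Theorem 6(a) gives the matching lower bound.

*Bottom-up.* Under $f\otimes f$, the two vertices have equal full-conditional risk. By (10), passing to the two-node model changes each risk by at most $Cb$, for every loss with values in $[0,1]$. Hence $\Gamma_d^{\rm BU}(b)\le Cb$.

For fixed $d$, Theorem 9 matches this bound. For $d=\infty$, the Student-$t$ entry is Theorem 10(b). For Laplace and logistic noise, Theorem 8(c) applies with every $\nu>1$, which gives $\Gamma_\infty^{\rm BU}(b)=b^{1+o(1)}$.
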